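# Mutual Information of Semi-Correlated Rayleigh MIMO Channels: When the Large-System Series Is Exact

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mutual information
$$\mathrm I=\ln\det\Big(\mathbf I_m+\frac1t\mathbf Q\mathbf H\mathbf H^\dagger\Big)$$
of an $m\times n$ Rayleigh channel with one-sided correlation $\mathbf Q$ is commonly approximated by the first terms of a large-system (replica) series in $1/N$, where $N$ scales both arrays. We determine when this series is exact. Let $q_1\ge q_2\ge\cdots$ be the eigenvalues of $\mathbf Q$, padded with zeros. Suppose that $q_n=q_{n+1}$, which holds for every $\mathbf Q$ when $m<n$. Then the series of the moment generating function and of every cumulant are Borel summable at every SNR, and their sums at $N=1$ are the exact values for the $m\times n$ channel. If $q_n>q_{n+1}$, as for all square channels, even the series of the mean is not Borel summable, but the exact law is a limit of Borel sums. For $m<n$, a truncation of the series gives the ergodic mutual information within $O\big((n-m)^{3/2}e^{-\pi(n-m)}\big)$ nats, uniformly in $m$, $\mathbf Q$ and the SNR.

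## I. Introduction

The ergodic rate and the outage probability of a Multiple-Input-Multiple-Output (MIMO) channel are both determined by the law of its mutual information. We consider
$$\mathrm I=\ln\det\Big(\mathbf I_m+\frac1t\mathbf Q\mathbf H\mathbf H^\dagger\Big),\tag{1}$$
where $\rho=1/t>0$ is the Signal-to-Noise Ratio (SNR) and the $m\times n$ matrix $\mathbf H$ has independent standard complex Gaussian entries. The positive definite matrix $\mathbf Q$ may describe antenna correlation on one side, an input covariance, or the powers of $m$ users. Its eigenvalues are $q_1\ge\dots\ge q_m>0$, and we put $q_j=0$ for $j>m$. Either of $m$ and $n$ may be the larger.

One approach to (1) keeps the dimensions finite. For $\mathbf Q=\mathbf I_m$, Telatar [1] wrote the mean as an integral of Laguerre polynomials. Wei [2] evaluated that integral in terms of polynomials and $e^t\,\mathrm{Ei}(-t)$, and asked about the higher moments. The moment generating function is known as a determinant whose size grows with the array [3]–[5].

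The other approach embeds (1) in the family
$$\mathrm I_N=\ln\det(\mathbf I+\rho\mathbf W_N),\qquad \mathbf W_N=\frac1N(\mathbf Q\otimes\mathbf I_N)\mathbf H_N\mathbf H_N^\dagger,\tag{2}$$
where $\mathbf H_N$ is an $Nm\times Nn$ standard complex Gaussian matrix, so that $\mathrm I_1=\mathrm I$. One expands in $1/N$, keeps a few terms, and sets $N=1$. Moustakas, Simon and Sengupta [6] computed the first terms by the replica method. Hachem et al. [7] proved the leading mean and variance and a central limit theorem. Further corrections for $\mathbf Q=\mathbf I_m$ were derived from a Painlevé equation in [8], [9]. Asymptotic expansions to all orders are known for a wide class of matrix models [10].

These results concern $N\to\infty$, yet the formulas are used for arrays of two or four antennas. An asymptotic series does not determine the value at $N=1$, because it cannot see terms such as $e^{-N}$. The replica method also continues formulas from integer to non-integer exponents, which can miss such terms [11].

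In this paper, we find exactly when Borel summation of the series returns the law of (1). Exact replica calculations based on Painlevé equations go back to [12]. Resummation to finite $N$ was tested numerically for a quartic matrix model in [13], and Borel summability in $1/N$ is proved for vector models in [14]. The closest method is that of [15], where determinantal formulas give the Borel structure of individual correlators in Airy and Bessel models. We know of no earlier summability theorem for (1), even for its mean.

The results are stated in Section II and proved in Section III. Section IV lists the questions that remain.

## II. Main Result

We first define the series, for any real $n>0$. For $u\ge0$ put
$$f_u(\xi)=\xi-n\ln\xi+\sum_{i=1}^m\ln(1+uq_i\xi),\qquad p_i(z)=\frac{q_iz}{1+q_iz}.\tag{3}$$
Let $\xi_u$ be the unique positive critical point of $f_u$, and define
$$F_u=f_u-f_u(\xi_u),\qquad C(u)=f_u(\xi_u)-f_0(\xi_0).\tag{4}$$
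Thus $\xi_u+\sum_ip_i(u\xi_u)=n$, and $C=C(\rho)$ is the usual large-system approximation of $\mathbb E[\mathrm I]$. Since $f_u''(\xi_u)>0$, there is a unique function $X_u$, analytic near $0$, with
$$F_u(X_u(\sigma))=\sigma^2,\qquad X_u(0)=\xi_u,\qquad X_u'(0)>0.\tag{5}$$
Write
$$\Gamma_u(\sigma,\omega)=\ln\frac{X_u(\sigma)-X_u(\omega)}{(\sigma-\omega)\sqrt{X_u(\sigma)X_u(\omega)}}=\sum_{j,k\ge0}\gamma_{jk}(u)\sigma^j\omega^k.\tag{6}$$

Let $\langle\cdot\rangle$ be the average over $s\times s$ Hermitian matrices $\mathbf M$ with density proportional to $e^{-N\operatorname{tr}\mathbf M^2}$. The *large-system series* is the formal series
$$\frac{\big\langle\exp\sum_{j,k}\gamma_{jk}(\rho)\operatorname{tr}\mathbf M^j\operatorname{tr}\mathbf M^k\big\rangle}{\big\langle\exp\sum_{j,k}\gamma_{jk}(0)\operatorname{tr}\mathbf M^j\operatorname{tr}\mathbf M^k\big\rangle}=\sum_{j\ge0}a_j(s)N^{-j},\tag{7}$$
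obtained by expanding in $\mathbf M$ and applying Wick's rule. It is the saddle-point expansion of $\mathbb E\big[e^{-s(\mathrm I_N-NC)}\big]$ with $s$ replicas; see Section III-C.

The coefficients are elementary. With $c_k=n-\sum_ip_i(\rho\xi_\rho)^k$, we have
$$F_\rho(\xi_\rho(1+x))=\sum_{k\ge2}\frac{c_k}{k}(-x)^k.$$
Hence $a_j(s)$ is $(n/c_2)^{s^2/2}$ times a polynomial in $s$, $1/n$, $1/c_2$, $c_3,c_4,\dots$. This defines $a_j(s)$ for all complex $s$. The series of the $k$-th cumulant is obtained by applying $(-\partial_s)^k$ to the logarithm of (7) at $s=0$.

The outcome depends on the number
$$d=\min_{j\in J}|n-j|,\qquad J=\{0\}\cup\{j\ge1:q_j>q_{j+1}\}.\tag{8}$$
For integer $n$, we have $d>0$ if and only if $q_n=q_{n+1}$. If $m<n$, then $d=n-m$ for every $\mathbf Q$. If $\mathbf Q=\mathbf I_m$, then $d>0$ if and only if $m\ne n$.

**Proposition 1.** *Let $t>0$, $s\in\mathbb C$, and let $n>0$ be real with $d>0$.*

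*(i) The Borel transform*
$$b(\zeta)=\sum_{j\ge0}a_{j+1}(s)\frac{\zeta^j}{j!}\tag{9}$$
*converges near $0$ and extends holomorphically to $|\operatorname{Im}\zeta|<\pi d$. On each narrower strip it is $O(e^{\delta|\zeta|})$ for every $\delta>0$.*

*(ii) Whenever $N$ and $Nn$ are positive integers,*
$$\mathbb E\big[e^{-s(\mathrm I_N-NC)}\big]=a_0(s)+\int_0^\infty e^{-N\zeta}b(\zeta)\,\mathrm d\zeta.\tag{10}$$

*(iii) If $n$ is an integer, then*
$$\mathbb E\big[e^{-s(\mathrm I-C)}\big]=a_0(s)+\sum_{j\ge0}\frac1{(j+1)!}\sum_{k=0}^j{j\brack k}a_{k+1}(s),\tag{11}$$
*where ${j\brack k}$ are the unsigned Stirling numbers of the first kind and the sum over $j$ converges absolutely.*

*The same three statements hold for every cumulant of $\mathrm I_N-NC$ and its series.*

For the mean, the Borel transform is explicit. Let $\sum_{j\ge1}\mu_jN^{-j}$ be the series of $\mathbb E[\mathrm I_N]-NC$, and put
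$$G_u(\sigma,\omega)=\partial_\sigma\partial_\omega\Gamma_u=\frac{X_u'(\sigma)X_u'(\omega)}{(X_u(\sigma)-X_u(\omega))^2}-\frac1{(\sigma-\omega)^2}.$$
For a function $g(\sigma,\omega)$, write
$$\bar g(\zeta)=\frac1{4\pi}\int_0^{2\pi}g\big(\mathrm i\sqrt\zeta\cos\theta,\sqrt\zeta\sin\theta\big)\,\mathrm d\theta.\tag{12}$$
This does not depend on the choice of square root.

**Proposition 2.** *Let $n$ be a positive integer with $d>0$. Then*
$$\mathbb E[\mathrm I]=C+\int_0^\infty e^{-\zeta}\beta(\zeta)\,\mathrm d\zeta,\qquad\beta=\bar G_0-\bar G_\rho.\tag{13}$$
*For every integer $L\ge0$ and every $t>0$,*
$$\Big|\mathbb E[\mathrm I]-C-\sum_{j=1}^L\mu_j\Big|\le\frac{14\,(L+2)!}{(\pi d)^{L+1}}.\tag{14}$$
*For $L=\lfloor\pi d\rfloor-2$, the error is $O(d^{3/2}e^{-\pi d})$ with an absolute constant.*

The condition $d>0$ is necessary, and the remaining channels are reached by a limit.

**Proposition 3.** *Let $t>0$, and let $n$ be a positive integer with $q_n>q_{n+1}$.*

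*(i) The Borel transform of the series of the mean is analytic on an interval $[0,A)$, with $0<A<\infty$, and tends to $+\infty$ at $A$. This series is therefore not Borel summable.*

*(ii) Let $S_\varepsilon(s)$ be the right side of (10) at $N=1$, with $n$ replaced by $n+\varepsilon$, $0<\varepsilon<1$. Then $S_\varepsilon(s)\to\mathbb E\big[e^{-s(\mathrm I-C)}\big]$ as $\varepsilon\downarrow0$, locally uniformly in $s\in\mathbb C$.*

Imaginary $s$ gives the characteristic function. The large-system coefficients thus determine the exact outage probability of every channel (1), by Fourier inversion. The bound (14) is uniform over channels, whereas the constants in Proposition 1(i) may depend on the channel and on $s$.

Table I lists the first terms computed from (7). For example, take $\mathbf Q=\mathbf I_2$, $n=4$ and $t=1$. Then $C\approx2.88467$ and $C+\mu_1\approx2.89458$, while the exact value from [2] is $2-\frac32e\,\mathrm{Ei}(-1)\approx2.89452$.

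**Table I. First terms of the cumulants of $\mathrm I_N$**

| Cumulant | First terms |
|---|---|
| Mean | $NC+\dfrac1{12N}\Big(\dfrac{3c_2c_4-2c_3^2}{c_2^3}-\dfrac1n\Big)$ |
| Variance | $\ln(n/c_2)$ |
| Third | $\dfrac1N\Big(\dfrac1n-\dfrac{6c_2^2-6c_2c_3-3c_2c_4+4c_3^2}{c_2^3}\Big)$ |

## III. Proof of the Main Result

The proof of Proposition 1 has three steps. First, we write the moment generating function as a Fredholm determinant built from one averaged ratio of determinants. Second, we show that this ratio lies in a Banach algebra of Borel sums, in which the Fredholm determinant converges. Third, we identify the resulting series with (7). Propositions 2 and 3 are proved afterwards.

### A. Reduction to one ratio of determinants

In this step $N$ and $Nn$ are positive integers, and $d$ is arbitrary. For $u,v\ge0$ put
$$\psi(u)=e^{-NC(u)}\det(\mathbf I+u\mathbf W_N),\qquad R(u,v)=\mathbb E\Big[\frac{\psi(u)}{\psi(v)}\Big].\tag{15}$$

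**Lemma 1.** *With the $\xi$-contour circling the origin,*
$$R(u,v)=\frac N{2\pi\mathrm i}\oint\!\int_0^\infty e^{N(F_u(\xi)-F_v(\eta))}\Big(n-\sum_{i=1}^mp_i(u\xi)p_i(v\eta)\Big)\frac{\mathrm d\eta\,\mathrm d\xi}{\eta\,\xi}.\tag{16}$$
*In particular, $R$ is smooth on $[0,\infty)^2$.*

*Proof.* Take $N=1$ first. For a standard Gaussian $\phi\in\mathbb C^n$,
$$\det(\mathbf I+v\mathbf W_1)^{-1}=\mathbb E_\phi\big[e^{-v\phi^\dagger\mathbf H^\dagger\mathbf Q\mathbf H\phi}\big].$$
By unitary invariance we may take $\mathbf Q$ diagonal and $\phi=\sqrt\eta\,e_1$, where $\eta$ has density $\eta^{n-1}e^{-\eta}/(n-1)!$. The exponential then contributes the factor $\prod_i(1+vq_i\eta)^{-1}$ and changes the variance of $H_{i1}$ to $1-p_i(v\eta)$.

Expand $\det(\mathbf I+u\mathbf W_1)$ by the Cauchy–Binet formula. The mean squared modulus of a minor is the permanent of its variances, so the expectation under the new variances is
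$$\sum_{S\subset\{1,\dots,m\}}\Big(\prod_{i\in S}uq_i\Big)\frac{(n-1)!}{(n-|S|)!}\Big(n-\sum_{i\in S}p_i(v\eta)\Big).$$
Insert $1/(n-k)!=\frac1{2\pi\mathrm i}\oint e^\xi\xi^{k-n-1}\mathrm d\xi$ and sum over $S$. This gives (16) for $N=1$. For general $N$, apply the result to the enlarged channel and rescale $\xi$ and $\eta$ by $N$. ∎

We now define a Fredholm determinant, of the kind used for tau functions in [16]. Let $T_j$ be the Chebyshev polynomials of $[0,1]$, and put
$$w(z)=\exp\Big(s\int_0^1\frac{\mathrm d\theta}{z-\theta}\Big),\qquad B_{lj}=\frac1{(2\pi\mathrm i)^2}\oint\!\oint T_l(y)T_j(x)\frac{w(y)/w(x)-1}{y-x}\,\mathrm dx\,\mathrm dy.\tag{17}$$
Both contours surround $[0,1]$. Expansion at infinity shows that each $B_{lj}$ is a polynomial in $s$.

To bound $B_{lj}$, let $\nu=j+l+1$, and use the Bernstein ellipses of parameters $1+1/\nu$ and $1+2/\nu$. On them $|T_j|,|T_l|\le e^2$. Their distances from each other and from $[0,1]$ are at least a constant times $\nu^{-2}$. Therefore $|\ln w|=O(|s|\ln 2\nu)$ there, and
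$$|B_{lj}|\le c\,(1+j)^\kappa(1+l)^\kappa,\tag{18}$$
where $c$ and the integer $\kappa$ are uniform for bounded $s$.

Let $\mathcal K(x,y)=\sum K_{jl}T_j(x)T_l(y)$ be a smooth function on $[0,1]^2$ with values in a commutative unital Banach algebra. Define
$$\mathcal D_s[\mathcal K]=\sum_{S}\det\big[(KB)_{jj'}\big]_{j,j'\in S},\tag{19}$$
where $S$ runs over the finite subsets of $\{0,1,\dots\}$.

Integration by parts gives $\|K_{jl}\|=O\big((1+j)^{-\kappa-2}(1+l)^{-\kappa-2}\big)$, with a constant controlled by the $C^{2\kappa+4}$ norm of $\mathcal K$. Hence
$$\|(KB)_{jj'}\|\le c'(1+j)^{-\kappa-2}(1+j')^\kappa.$$
The terms of (19) with $|S|=r$ therefore have total norm at most
$$r!\,c'^{\,r}\sum_{|S|=r}\prod_{j\in S}(1+j)^{-2}=\frac{r!\,(\pi^2c')^r}{(2r+1)!}.\tag{20}$$
So (19) converges. It is entire in $s$, and it is holomorphic in $\mathcal K$ for the $C^{2\kappa+4}$ norm. It also commutes with continuous algebra homomorphisms.

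We apply (19) to
$$\mathcal K_\rho(x,y)=\rho\int_0^1(\partial_1R)\big(\rho y+\theta\rho(x-y),\rho y\big)\,\mathrm d\theta,\tag{21}$$
where $\partial_1$ differentiates the first argument. Since $R(v,v)=1$, this kernel equals $(R(\rho x,\rho y)-1)/(x-y)$.

**Lemma 2.** *For all $s\in\mathbb C$, $\ \mathbb E\big[e^{-s(\mathrm I_N-NC)}\big]=\mathcal D_s[\mathcal K_\rho]$.*

*Proof.* For distinct positive $u_1,\dots,u_r,v_1,\dots,v_r$,
$$\mathbb E\det\Big[\frac{\psi(u_a)/\psi(v_b)}{u_a-v_b}\Big]_{a,b}=\det\Big[\frac{R(u_a,v_b)}{u_a-v_b}\Big]_{a,b}.\tag{22}$$
This is the Giambelli property of [17], [18], whose proof we recall.

When the correlation eigenvalues are distinct, the $M$ nonzero eigenvalues of $\mathbf W_N$ have a density of the form $\det[\lambda_i^{j-1}]\det[g_j(\lambda_i)]$, with exponentially decaying $g_j$ [3], [4]. Repeated eigenvalues are covered by continuity. Put $P(z)=\prod_i(z-\lambda_i)$, $\hat u_a=-1/u_a$ and $\hat v_b=-1/v_b$. The error of Lagrange interpolation of $1/(z-\hat v)$ at the $\lambda_i$ is $P(z)/(P(\hat v)(z-\hat v))$. A Schur complement therefore gives
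$$\det[\lambda_i^{j-1}]\,\det\Big[\frac{P(\hat u_a)/P(\hat v_b)}{\hat u_a-\hat v_b}\Big]=\det\begin{bmatrix}\lambda_i^{j-1}&(\lambda_i-\hat v_b)^{-1}\\ \hat u_a^{j-1}&(\hat u_a-\hat v_b)^{-1}\end{bmatrix}.$$
Multiply by $\det[g_j(\lambda_i)]$ and integrate. This replaces the first $M$ rows by their integrals against the $g_j$. A second Schur complement leaves an $r\times r$ determinant whose entries are the values for $r=1$. Rescaling rows and columns gives (22).

Now let $0<s<1$, $x_a=(a-s)/r$ and $y_a=a/r$ for $1\le a\le r$. Put
$$w_r(z)=\prod_a\frac{z-x_a}{z-y_a}=\exp\sum_a\int_{x_a}^{y_a}\frac{\mathrm d\theta}{z-\theta}.$$
By partial fractions, the inverse $\mathbf E$ of the Cauchy matrix $[1/(x_a-y_b)]$ has entries
$$E_{ba}=\frac{\operatorname{Res}_{y_b}w_r\ \operatorname{Res}_{x_a}(1/w_r)}{y_b-x_a}.$$
Thus (22) gives
$$\mathbb E\prod_a\frac{\psi(\rho x_a)}{\psi(\rho y_a)}=\det\big(\mathbf I+[\mathcal K_\rho(x_a,y_b)]\,\mathbf E\big).\tag{23}$$

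By residues, $\sum_{a,b}T_l(y_b)E_{ba}T_j(x_a)$ is the integral in (17) with $w_r$ in place of $w$. So the right side of (23) is (19) formed with $w_r$. For polynomial kernels this follows from $\det(\mathbf I+\mathbf{UV})=\det(\mathbf I+\mathbf{VU})$, and for smooth kernels by continuity.

Let $r\to\infty$. Then $w_r\to w$ locally uniformly off $[0,1]$, and (18) holds uniformly in $r$. By (20), the right side of (23) tends to $\mathcal D_s[\mathcal K_\rho]$. The product on the left tends to $\psi(\rho)^{-s}$. It is bounded, since $\det(\mathbf I+u\mathbf W_N)$ increases with $u$. This proves the lemma for $0<s<1$, and both sides are entire in $s$. ∎

### B. Borel summation

We turn (16) into a Laplace transform by integrating along steepest-descent paths, as in [19]. Put
$$\ell_0=\ln X_u,\qquad\ell_i=\ln(1+uq_iX_u),\qquad h=\frac{X_u-\xi_u}{2\sigma}.$$
Primes on these functions denote $\partial_\sigma$. Differentiating (5), and using $u\partial_uf_u=\xi f_u'-\xi+n$, gives
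$$u\partial_u\ell_0=h\ell_0'-1,\qquad u\partial_u\ell_i=h\ell_i'\quad(1\le i\le m).\tag{24}$$
The global properties that we need are proved in the Appendix.

**Lemma 3.** *Let $n>0$ be real with $d>0$, and put $\Omega=\{\sigma:|\operatorname{Im}\sigma^2|<\pi d\}$.*

*(a) For $u\ge0$, $X_u$ extends to an injective holomorphic map $\Omega\to\mathbb C\setminus(-\infty,0]$. It is jointly analytic in $(\sigma,u)$.*

*(b) For $a<\pi d$, every derivative $\partial_\sigma^j\partial_u^k\ell_i$ is bounded by a polynomial in $|\sigma|$ on the set $|\operatorname{Im}\sigma^2|\le a$, $0\le u\le\rho$.*

*(c) $X_u(\mathbb R)=(0,\infty)$. The curve $X_u(\mathrm i\mathbb R)$ is a counterclockwise loop around $0$ with both ends at $-1/(uq_{\lceil n\rceil})$. If $uq_{\lceil n\rceil}=0$, the ends go to $-\infty$ with bounded imaginary part.*

Define
$$\Theta_{u,v}(\sigma,\omega)=n\,\ell_0'(\sigma,u)\ell_0'(\omega,v)-\sum_{i=1}^m\ell_i'(\sigma,u)\ell_i'(\omega,v)$$
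and
$$\mathsf G[g]=\frac N{2\pi}\iint_{\mathbb R^2}e^{-N(\tau^2+\omega^2)}g(\mathrm i\tau,\omega)\,\mathrm d\tau\,\mathrm d\omega=N\int_0^\infty e^{-N\zeta}\bar g(\zeta)\,\mathrm d\zeta.\tag{25}$$
The integrand of (16) is holomorphic in $\xi\ne0$. By Lemma 3(c), we may substitute $\xi=X_u(\mathrm i\tau)$ and $\eta=X_v(\omega)$. This gives
$$R(u,v)=\mathsf G[\Theta_{u,v}]=\bar\Theta_{u,v}(0)+\int_0^\infty e^{-N\zeta}\,\partial_\zeta\bar\Theta_{u,v}(\zeta)\,\mathrm d\zeta.\tag{26}$$

If $|\operatorname{Im}\zeta|\le a$, both arguments in (12) satisfy $|\operatorname{Im}\sigma^2|\le a$. Hence $\bar\Theta_{u,v}$ is holomorphic for $|\operatorname{Im}\zeta|<\pi d$. By Lemma 3(b) and Cauchy's estimate, all its derivatives in $(\zeta,u,v)$ are polynomially bounded on narrower strips.

Fix $0<a<\pi d$ and $0<\delta<1$. We use a standard convolution algebra [20]. Let $\mathcal A$ consist of the pairs $(c,g)$, with $c\in\mathbb C$ and $g$ holomorphic on $|\operatorname{Im}\zeta|<a$, for which
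$$\|(c,g)\|=|c|+4\pi\sup_\zeta|g(\zeta)|(1+|\zeta|^2)e^{-\delta|\zeta|}<\infty.$$
The product is
$$(c,g)(\tilde c,\tilde g)=(c\tilde c,\ c\tilde g+\tilde cg+g*\tilde g),$$
with convolution along the segment $[0,\zeta]$. The inequality
$$\int_0^r\frac{\mathrm dx}{(1+x^2)(1+(r-x)^2)}\le\frac{4\pi}{1+r^2}$$
shows that $\mathcal A$ is a commutative Banach algebra. We use two kinds of continuous homomorphism on it:

- evaluation, $(c,g)\mapsto c+\int_0^\infty e^{-N\zeta}g(\zeta)\,\mathrm d\zeta$, for $N\ge1$;
- expansion, $(c,g)\mapsto c+\sum_jg^{(j)}(0)N^{-j-1}$, truncated at any order.

By Watson's lemma, the expansion is the asymptotic series of the evaluation.

The polynomial bounds show that $(u,v)\mapsto(\bar\Theta_{u,v}(0),\partial_\zeta\bar\Theta_{u,v})$ is a smooth map into $\mathcal A$. Use it in place of $R$ in (21), and put
$$\mathcal Z(s)=\mathcal D_s[\mathcal K_\rho]\in\mathcal A.$$
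This is entire in $s$, and $\mathcal Z(0)=1$. By (26) and Lemma 2, its evaluation is $\mathbb E\big[e^{-s(\mathrm I_N-NC)}\big]$ whenever $N$ and $Nn$ are positive integers.

### C. Identification of the series

For any real $n>0$, apply $\mathsf G$ term by term to the Taylor series of $\Theta_{u,v}$. This gives a formal series $\hat R(u,v)$ in $1/N$, whose coefficients are real-analytic in $u,v\ge0$ and $n>0$. Use $\hat R$ in (21) and (19), working modulo any power of $1/N$. Call the result $\sum_jz_j(s,\rho)N^{-j}$. When $d>0$, it is the expansion of $\mathcal Z(s)$. We show that $z_j=a_j$ for all $n>0$.

First let $n$ be rational with $d>0$, and let $s$ be a positive integer. Write $\det(\mathbf I+\rho\mathbf W_N)^{-s}$ as an average over an $Nn\times s$ Gaussian matrix $\mathbf\Phi$, and integrate out $\mathbf H_N$. This gives
$$\mathbb E\big[e^{-s\mathrm I_N}\big]=\mathbb E\prod_{i=1}^m\det\Big(\mathbf I_s+\frac{\rho q_i}N\mathbf\Phi^\dagger\mathbf\Phi\Big)^{-N}.$$
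For $Nn\ge s$, the Wishart eigenvalue density then yields $\mathbb E\big[e^{-s(\mathrm I_N-NC)}\big]=Y_\rho/Y_0$, where
$$\begin{aligned}Y_u&=\int_{(0,\infty)^s}\prod_{a<b}(\eta_a-\eta_b)^2\prod_a\eta_a^{-s}e^{-NF_u(\eta_a)}\,\mathrm d\eta\\&=\int_{\mathbb R^s}\prod_{a<b}(\sigma_a-\sigma_b)^2\exp\Big(\sum_{a,b}\Gamma_u(\sigma_a,\sigma_b)-N\sum_a\sigma_a^2\Big)\mathrm d\sigma.\end{aligned}$$
By Laplace's method, $Y_\rho/Y_0$ has the asymptotic series (7). So $z_j=a_j$ at all positive integers $s$, for every $\rho\ge0$.

Next fix a complex $s$. Both $z_j$ and $a_j$ are real-analytic in $\rho\in[0,\infty)$. We claim that their Taylor coefficients at $\rho=0$ are polynomials in $s$. For $a_j$, this holds because $c_2=n$ at $\rho=0$. For $z_j$, the Taylor coefficients of (21) in $\rho$ are polynomials in $x$ and $y$. On such kernels, (19) is a finite determinant with entries polynomial in $s$.

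These polynomials agree at the positive integers, so they are equal. Analyticity in $\rho$ gives $z_j=a_j$ for all $s$ and $\rho$. Continuity in $n$ extends the identity to all $n>0$.

Thus $\mathcal Z(s)=(a_0(s),b)$ when $d>0$. Since $a$ and $\delta$ were arbitrary, parts (i) and (ii) of Proposition 1 follow. Each cumulant corresponds to a polynomial in the derivatives of $\mathcal Z$ at $s=0$, which again belongs to $\mathcal A$.

Part (iii) is the classical passage to a factorial series. For integer $n$ we have $d\ge1$. The map $\zeta=-\ln(1-z)$ sends the unit disc into $|\operatorname{Im}\zeta|<\pi/2$, and
$$b(-\ln(1-z))=\sum_jb_jz^j,\qquad b_j=\frac1{j!}\sum_{k=0}^j{j\brack k}a_{k+1}.$$
By (i), this function is $O(|1-z|^{-1/4})$, so $\sum|b_j|^2<\infty$. At $N=1$ the integral in (10) is therefore $\sum b_j/(j+1)$, and the sum converges absolutely. The same argument applies to the cumulants. Proposition 1 is proved. ∎

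### D. Proof of Proposition 2

We first show, for every real $n>0$, that $\beta$ is the Borel transform of $\sum\mu_jN^{-j}$ near $\zeta=0$. The identities used for this are identities of formal series.

At $s=0$, (17) gives $B=0$ and $\partial_sB_{lj}=-\int_0^1T_lT_j$. By Section III-C,
$$\sum_j\mu_jN^{-j}=\int_0^\rho(\partial_1\hat R)(u,u)\,\mathrm du.\tag{27}$$
Gaussian integration by parts gives
$$\mathsf G[\partial_\sigma g]=-2N\,\mathsf G[\sigma g],\qquad\mathsf G[\partial_\omega g]=2N\,\mathsf G[\omega g].$$
Write $X=X_u(\sigma)$ and $\Theta=\Theta_{u,u}$, and let a tilde denote evaluation at $\omega$ instead of $\sigma$. By (24),
$$u(\partial_1\hat R)(u,u)=\mathsf G[\partial_\sigma(h\Theta)]=-N\,\mathsf G[(X-\xi_u)\Theta].\tag{28}$$
From (3) and (5),
$$\Theta=X'\tilde X'\,\frac{f_u'(X)-f_u'(\tilde X)}{X-\tilde X}=2\,\frac{\sigma\tilde X'-\omega X'}{X-\tilde X}.$$

Equation (24) also gives $u\partial_uX=hX'-X$. Hence $u\partial_uG_u=\partial_\sigma\partial_\omega V$, where
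$$V=\frac{hX'-\tilde h\tilde X'}{X-\tilde X},\qquad 2\sigma\omega V=\sigma\tilde X'-\tfrac12(X-\xi_u)\Theta.$$
The term $\sigma\tilde X'$ is odd in $\sigma$, so
$$u\partial_u\mathsf G[G_u]=-4N^2\,\mathsf G[\sigma\omega V]=N^2\,\mathsf G[(X-\xi_u)\Theta].$$
Comparison with (27) and (28) yields
$$\sum_j\mu_jN^{-j}=\frac1N\mathsf G[G_0-G_\rho].\tag{29}$$
By (25), the Borel transform of this series is $\beta$. When $d>0$, Lemma 3(a) makes $\beta$ holomorphic in the whole strip, and (13) follows from Proposition 1.

For (14) we use a standard consequence of Grunsky's inequality [21, Ch. 4]. If $g$ is injective and holomorphic in the unit disc, then
$$\Big|\frac{g'(z)g'(z')}{(g(z)-g(z'))^2}-\frac1{(z-z')^2}\Big|\le\frac1{(1-|z|^2)(1-|z'|^2)}.$$
The domain $\Omega$ is star-shaped, so there is a conformal map $\varphi$ from the disc onto it. Apply the inequality to $X_0\circ\varphi$ and $X_\rho\circ\varphi$, and subtract. The Schwarz lemma gives $(1-|z|^2)|\varphi'(z)|\ge\operatorname{dist}(\varphi(z),\partial\Omega)$, so
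$$|(G_0-G_\rho)(\sigma,\omega)|\le\frac2{\operatorname{dist}(\sigma,\partial\Omega)\operatorname{dist}(\omega,\partial\Omega)}.$$
If $|\operatorname{Im}\sigma^2|\le\pi d-\epsilon$, then
$$\operatorname{dist}(\sigma,\partial\Omega)\ge\sqrt{|\sigma|^2+\epsilon}-|\sigma|\ge\frac{\epsilon}{2\sqrt{|\sigma|^2+\epsilon}}.$$
In (12) we have $|\sigma|^2+|\omega|^2=|\zeta|$. It follows that
$$|\beta(\zeta)|\le\frac{2|\zeta|+4\epsilon}{\epsilon^2}\qquad\text{for }|\operatorname{Im}\zeta|\le\pi d-\epsilon.$$

After $L$ integrations by parts in (13), the error in (14) is $\int_0^\infty e^{-\zeta}\beta^{(L)}(\zeta)\,\mathrm d\zeta$. Take $\epsilon=\pi d/(L+1)$, and use Cauchy's estimate with radius $a=\pi d-\epsilon$ (for $L=0$, use the last bound directly). Since $d\ge1$, the error is at most
$$\frac{L!}{a^L}\cdot\frac{2+2a+4\epsilon}{\epsilon^2}\le\frac{5e\,L!\,(L+1)^2}{(\pi d)^{L+1}}.$$
This implies (14). The last assertion follows from Stirling's formula. ∎

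### E. Proof of Proposition 3

(i) Write $F=F_\rho$ and $X=X_\rho$. Consider the interval
$$\Lambda=\big(-1/(\rho q_{n+1}),\,-1/(\rho q_n)\big),$$
whose left end is $-\infty$ if $n=m$. The function $F$ continues across $\Lambda$ and is real there. On $\Lambda$, the function $\xi F'=\xi+\sum_ip_i(\rho\xi)-n$ has positive derivative and runs from $-\infty$ to $+\infty$. So $F$ has exactly one critical point $\xi_*\in\Lambda$, and $F''(\xi_*)<0$.

Follow the arc that leaves $\xi_*$ into the upper half-plane with $F$ real and increasing. The half-plane contains no critical point, because $\operatorname{Im}(\xi F')>0$ there. The arc must therefore tend to the boundary. Every boundary point other than $\xi_\rho$ is excluded:

- At $\xi_*$ and at the points $-1/(\rho q_i)$, the value of $\operatorname{Re}F$ is too small.
- On the remaining intervals of the negative axis outside $\Lambda$, $\operatorname{Im}F\ne0$.
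- Near a non-critical point of $\Lambda\cup(0,\infty)$, $F$ is real only on the real axis.
- Near $0$, $\operatorname{Im}F=(-n+O(|\xi|))\arg\xi<0$.
- Escape to infinity would force $\operatorname{Re}\xi\to+\infty$, where $\operatorname{Im}F\ge\operatorname{Im}\xi-n\arg\xi>0$.

Hence the arc ends at $\xi_\rho$. It is the curve $X(\mathrm i\tau)$, $0<\tau<\sqrt A$, where $A=-F(\xi_*)>0$.

It follows that $G_\rho(\mathrm i\tau,\omega)$ is real-analytic for $|\tau|<\sqrt A$ and $\omega\in\mathbb R$. The function $G_0(\mathrm i\tau,\omega)$ is real-analytic on all of $\mathbb R^2$, by Lemma 3 with $m=0$. By (29), the Borel transform is $\beta$, and it is analytic on $[0,A)$.

Since $\xi_*$ is a nondegenerate critical point, as $\tau^2\uparrow A$ we have
$$X(\mathrm i\tau)=\xi_*+O\big(\sqrt{A-\tau^2}\big),\qquad X'(\mathrm i\tau)=-\frac{c}{\sqrt{A-\tau^2}}+O(1),$$
with $c>0$. On the circle $\tau^2+\omega^2=\zeta<A$ we have $|\omega|\le\sqrt{A-\tau^2}$. Therefore
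$$\beta(\zeta)=\frac{c\,X'(0)}{4\pi(\xi_\rho-\xi_*)^2}\int_0^{2\pi}\frac{\mathrm d\theta}{\sqrt{A-\zeta\cos^2\theta}}+O(1),$$
which tends to $+\infty$ as $\zeta\uparrow A$.

(ii) Put $n'=n+\varepsilon$, so that Proposition 1(i) applies. By Sections III-B and III-C, $S_\varepsilon(s)$ is the determinant (19) built from (26) at $N=1$. By Lemma 3(c), this $R$ is the integral (16) with parameter $n'$, taken along a loop with ends at $-1/(uq_{n+1})$.

Apart from the smooth factor $e^{f_v(\xi_v)-f_u(\xi_u)}$, that integral is a finite sum of products of an $\eta$-integral and a $\xi$-integral. The $\eta$-integrals are smooth in $(v,n')$ for $v\ge0$. The $\xi$-integrals have the form
$$\int e^\xi\xi^{-n'-1}P(u\xi)\,\mathrm d\xi$$
with $P$ a polynomial. Over the full Hankel contour, this is a polynomial in $u$ with coefficients entire in $n'$. At $n'=n$ it is the integral around a circle. The integral along our loop differs from it by a constant times
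$$\sin(\pi n')\int_{1/(uq_{n+1})}^\infty e^{-x}x^{-n'-1}P(-ux)\,\mathrm dx.$$
This tends to $0$ as $\varepsilon\downarrow0$, together with all its $u$-derivatives, uniformly on $[0,\rho]$.

Thus $R$ converges in $C^\infty([0,\rho]^2)$ to the ratio (15) of the $m\times n$ channel. The continuity of (19) and Lemma 2 complete the proof. ∎

## IV. Conclusion and Future Work

For Rayleigh channels with one-sided correlation, the large-system series determines the whole finite-size law of the mutual information. Borel summation recovers it directly if and only if $q_n=q_{n+1}$, and a limit in $n$ covers the other cases. When $m<n$, the truncated series gives the mean with an error that is exponentially small in $n-m$, whatever the correlation and the SNR.

Three questions are left open. The first is whether a channel-independent bound like (14) holds for the higher cumulants. The second concerns the scaling $s\propto N$ used for large deviations of the outage probability [22]. It produces a different series, which our argument at fixed $s$ does not treat. The third is the extension to other models, such as the Jacobi channel raised in [2] and channels correlated on both sides. For the latter, a replacement for (22) would be needed.

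## Appendix: Proof of Lemma 3

(a) Let $D=\mathbb C\setminus(-\infty,0]$ and $\Sigma=\{\zeta:|\operatorname{Im}\zeta|<\pi d\}$, and use principal logarithms. The imaginary part of $\xi f_u'=\xi+\sum_ip_i(u\xi)-n$ has the sign of $\operatorname{Im}\xi$. So $\xi_u$ is the only critical point of $F_u$ in $D$, and it is simple.

As $\xi$ tends to $0$, $\infty$ or a point $-1/(uq_i)$, we have $|F_u|\to\infty$. At every other boundary point of $D$, $\operatorname{Im}F_u$ tends to $\pm\pi(j-n)$ for some $j\in J$. Hence $F_u:F_u^{-1}(\Sigma)\to\Sigma$ is proper.

Let $U$ be the component of $F_u^{-1}(\Sigma)$ that contains $\xi_u$. It is a finite branched cover of $\Sigma$ with one simple critical point. By the Riemann–Hurwitz formula, its Euler characteristic is the degree minus one. This is at most one, so the degree is two. The connected double cover of $\Sigma\setminus\{0\}$ is unique, so $\sqrt{F_u}$ maps $U$ conformally onto $\Omega$. Its inverse is $X_u$. Joint analyticity follows from the Morse lemma with a parameter at $\sigma=0$, and from the implicit function theorem along rays from $0$.

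(b) Call a function *tame* if it obeys the stated polynomial bound for every $a<\pi d$. If $a<a'$, a point with $|\operatorname{Im}\sigma^2|\le a$ lies at distance at least $c/(1+|\sigma|)$ from the set $|\operatorname{Im}\sigma^2|\ge a'$. By Cauchy's estimate, $\partial_\sigma$ preserves tameness.

We have $|\operatorname{Im}\ell_i|<\pi$ on $\Omega$ for $0\le i\le m$. The gradient estimate for bounded harmonic functions shows that $\ell_i'$ is tame. By integration from $0$, so is $\ell_i$. The same then holds for
$$X_u=\sigma^2+f_u(\xi_u)+n\ell_0-\sum_{i=1}^m\ell_i.\tag{30}$$

Suppose that $\partial_u^j\ell_i$ is tame for all $i$ and all $j\le k$. Then so are $\partial_u^j\ell_i'$ and, by (30), $\partial_u^jX_u$. We bound $\partial_u^{k+1}\ell_i$ pointwise. The range $|\sigma|\le1$ is compact, so assume $|\sigma|\ge1$.

Where $|uq_1X_u|\ge1/2$, we have $1/u\le2q_1|X_u|$. Dividing (24) by $u$ and differentiating $k$ times gives a polynomial bound.

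Where $|uq_1X_u|<1/2$, put $g_i=q_iX_u/(1+uq_iX_u)$. Differentiation of (5) gives
$$\partial_u\ell_0=-\frac{\ell_0'}{2\sigma}\sum_{i=1}^m\big(g_i(\sigma,u)-g_i(0,u)\big),\qquad\partial_u\ell_i=g_i\,(1+u\partial_u\ell_0).$$
All denominators here have modulus at least $1/2$, so $k$ further differentiations again give a polynomial bound. This completes the induction.

(c) On $(0,\infty)$, $F_u$ decreases from $+\infty$ to $0$ and then increases to $+\infty$. Hence $X_u(\mathbb R)=(0,\infty)$.

For $\tau>0$, the curve $X_u(\mathrm i\tau)$ starts into the upper half-plane. It stays there, because $F_u=-\tau^2$ along it while $F_u\ge0$ on $(0,\infty)$. The part with $\tau<0$ is its mirror image. As $\tau\to\infty$ we have $F_u\to-\infty$, so the curve tends to a point $-1/(uq)$, with $q$ an eigenvalue of $\mathbf Q$, or to infinity. Along the curve,
$$0=\operatorname{Im}F_u=\operatorname{Im}\xi-n\arg\xi+\sum_i\arg(1+uq_i\xi).\tag{31}$$

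In the first case, (31) gives
$$\#\{i:q_i>q\}\le n\le\#\{i:q_i\ge q\}.$$
Both counts belong to $J$, so the inequalities are strict and $q=q_{\lceil n\rceil}$.

In the second case, (31) gives $\operatorname{Im}\xi\le\pi n$, and so $\operatorname{Re}\xi\to-\infty$. If $u>0$, it also gives $\operatorname{Im}\xi\to\pi(n-m)$. Since $m\in J$ and $d>0$, this forces $n>m$, that is, $q_{\lceil n\rceil}=0$. ∎
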